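# Solution maps of convex minimization problems: an exact description for quadratic families, and a reduction for Gaussian costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We determine exactly how the solution of a perturbed problem* $\inf_x\,[\tfrac12\|Tx\|^2+c(x,u)]$ *can depend on the perturbation* $u$, *when* $c$ *is jointly convex and* $T$ *is linear with values in a Hilbert space. Splines in a convex set are of this type. On an open convex set of perturbations, in any locally convex space, a map* $u\mapsto Tx(u)$ *comes from such a family with bounded value if and only if its expected quadratic variation along martingales is bounded. For one real parameter, the existence of multipliers and the mere absence of a duality gap correspond to two explicit classes of curves. For two parameters, finite energy along all curves of finite total curvature is not sufficient.*

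*We then drop the quadratic term. If a convex problem receives a Gaussian linear cost in finitely many coordinates that are bounded on its feasible set, these coordinates of its solution obey the same laws in mean square. Applications are given to horizontal, vertical and mixed perturbations.*

## INTRODUCTION

The aim of this paper is to pass from the stability of the value of a convex problem to the stability of its solution, by conditions that are both necessary and sufficient.

Our starting point is the paper of J. L. Joly and P. J. Laurent [11]. They embed a problem in a jointly convex family $(P_u)$, distinguish several kinds of stability of the value $h(u)$, and relate them to duality. One of their main examples is the spline problem: minimize $\|Tx\|$ over a convex set. Their theory gives existence and a characterization of the solution. It does not say how the solution moves with $u$.

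For general convex families, any continuous map on a compact convex set can be obtained from the solution (Baes, Diehl and Necoara [3]). For strongly convex objectives, the classical result is Hölder continuity of order $1/2$, improved to Lipschitz continuity under further hypotheses (Daniel [7], Bonnans and Shapiro [5]). There are also results of differentiability or nondegeneracy almost everywhere [2], [9], [14], and examples of regularization paths of infinite length [4], [16]. We know of no earlier description of the class of all solution maps of these problems.

For the families of the abstract, which we call *quadratic*, we prove the following.

1. On an open convex set, the solution maps of families with bounded value are exactly the maps with bounded expected quadratic variation along martingales. After one coordinate is added, each of them is the solution map of a spline problem (Theorem (1.3.3)).
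2. On an interval, the solution curves of families that have multipliers everywhere are exactly the curves of the Sobolev space $H^1$ (Theorem (1.4.2)). If at the endpoint $0$ one only asks for the absence of a duality gap, they are exactly the continuous curves of finite 2-variation that are locally absolutely continuous away from $0$, with $\int u\|z'(u)\|^2du<\infty$ (Theorem (1.4.4)).
3. With two parameters, martingales cannot be replaced by curves of finite total curvature (Theorem (1.5.3)).

The class matters beyond quadratic families. Under a boundedness assumption, the solution of an *arbitrary* stable convex problem with a Gaussian linear cost, regarded as a square integrable random vector, belongs to it (Theorem (1.6.2)). This gives a martingale inequality with a sharp constant, independent of the number of steps and of the space of perturbations.

Several tools are borrowed. The inequalities of § 1.2 are forms of the usual estimates for strongly convex problems. Constructing a functional from prescribed values and subgradients is standard; see [15]. Obtaining a convex function as an extremum over martingales is the method of Pisier [13], used for differences of convex functions in [12]. Control of increments by a maximal function is familiar from Sobolev spaces [10]. Integration by parts was used to compare the gradients of two convex functions in [6] and [8]. The analogy between random costs and regularization, for changes of the cost itself, is developed in [1].

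The first part contains the theory. The second treats the three kinds of perturbations considered in [11].

## STABILITY OF THE SOLUTIONS

### 1.1. Definitions and notations

Let $X,Y$ and $U,V$ be two pairs of real locally convex Hausdorff spaces in duality, with pairings $\langle x,y\rangle$ and $(u,v)$. We write $\Gamma_0$ for the proper lower semicontinuous convex functionals. For $\varphi\in\Gamma_0(X\times U)$, consider

$$(P_u)\qquad h(u)=\inf_{x\in X}\varphi(x,u).$$

The value $h$ is convex. Following [11], when $h(u)$ is finite we call $(P_u)$:

- *stable* if $h$ is continuous at $u$;
- *dif-stable* if $h$ is Gateaux differentiable at $u$;
- *inf-dif-stable* if $\partial h(u)\neq\emptyset$, that is, if there is a multiplier;
- *inf-stable* if $h$ is lower semicontinuous at $u$, that is, if there is no duality gap.

A bounded convex function on an open convex set is continuous and subdifferentiable there.

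Throughout, $Z$ is a real Hilbert space with inner product $\langle\cdot|\cdot\rangle$. A curve $z:[a,b]\to Z$ belongs to $H^1$ if it is absolutely continuous and its *energy* $\int\|z'\|^2$ is finite. By the criterion of F. Riesz, this holds if and only if the sums

$$\sum_i\frac{\|z(t_{i+1})-z(t_i)\|^2}{t_{i+1}-t_i}$$

are bounded over all partitions, and their supremum is then the energy. The *2-variation* of $z$ is the supremum of the sums $\sum_i\|z(t_{i+1})-z(t_i)\|^2$.

A *martingale in* $S\subset U$ is a finite sequence $M_0,\dots,M_N$ of random points of $S$, each taking finitely many values, such that $M_0$ is constant and $E[M_{k+1}\mid M_0,\dots,M_k]=M_k$.

(1.1.1) *Definition*

A *quadratic family on* $S\subset U$ is a family $(P_u)$ with

$$\varphi(x,u)=\tfrac12\|Tx\|^2+c(x,u),$$

where $T:X\to Z$ is continuous and linear, $c\in\Gamma_0(X\times U)$, and for every $u\in S$ the problem $(P_u)$ has a finite value and a solution $x(u)$. Its *solution map* is $z(u)=Tx(u)$. It is a *spline family* if $c$ is the indicator functional of a closed convex set.

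It is $c$, and not only $\varphi$, that must be jointly convex. This is the case whenever a strongly convex objective on a Hilbert space is minimized under jointly convex constraints.

If $x_0$ solves $(P_u)$, convexity gives, for $0<t<1$,

$$h(u)\le\varphi((1-t)x_0+tx,u)\le(1-t)h(u)+t\varphi(x,u)-\tfrac{t(1-t)}2\|Tx-Tx_0\|^2 .$$

Letting $t\to0$, we obtain

$$\varphi(x,u)\ge h(u)+\tfrac12\|Tx-Tx_0\|^2. \tag{1.1.2}$$

In particular, $z(u)$ does not depend on the choice of the solution.

### 1.2. Control of the solution by the value

(1.2.1) *Definition*

Let $S$ be convex, $z:S\to Z$ and $h:S\to\mathbb R$. The pair $(z,h)$ is *controlled* if, for every finite convex combination $\bar u=\sum\lambda_iu_i$ of points of $S$,

$$\sum\lambda_ih(u_i)-h(\bar u)\ \ge\ \tfrac12\sum\lambda_i\|z(u_i)-z(\bar u)\|^2 .$$

The function $h$ is then convex. Applying the inequality to each conditional law of a martingale in $S$ and adding, we get

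$$E\sum_{k<N}\|z(M_{k+1})-z(M_k)\|^2\le 2\,\big(Eh(M_N)-h(M_0)\big). \tag{1.2.2}$$

(1.2.3) **Proposition**

The solution map and the value of a quadratic family on a convex set form a controlled pair.

*Proof:*

Put $z_i=z(u_i)$, $\bar x=\sum\lambda_ix(u_i)$ and $\bar z=T\bar x$. By the convexity of $c$, and then by (1.1.2),

$$\begin{aligned}\sum\lambda_ih(u_i)&\ge\varphi(\bar x,\bar u)+\tfrac12\sum\lambda_i\|z_i-\bar z\|^2\\&\ge h(\bar u)+\tfrac12\|\bar z-z(\bar u)\|^2+\tfrac12\sum\lambda_i\|z_i-\bar z\|^2 .\end{aligned}$$

The last two terms add up to $\frac12\sum\lambda_i\|z_i-z(\bar u)\|^2$. ∎

(1.2.4) **Proposition**

Let $(z,h)$ be controlled on $S$, let $u,u'\in S$ and $v'\in\partial h(u')$. Then

$$\tfrac12\|z(u)-z(u')\|^2\le h(u)-h(u')-(u-u',v'). \tag{1.2.5}$$

If also $v\in\partial h(u)$, then

$$\|z(u)-z(u')\|^2\le(u-u',v-v'). \tag{1.2.6}$$

*Proof:*

Let $D$ be the right-hand side of (1.2.5), and $u_t=u'+t(u-u')$. Then

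$$tD\ge(1-t)h(u')+th(u)-h(u_t)\ge\tfrac{1-t}2\|z(u')-z(u_t)\|^2+\tfrac t2\|z(u)-z(u_t)\|^2 .$$

Hence $z(u_t)\to z(u')$ as $t\to0$. Dividing by $t$ and passing to the limit gives (1.2.5). Exchanging $u$ and $u'$ and adding gives (1.2.6). ∎

When $U$ is normed and the multipliers are bounded, (1.2.6) is the classical Hölder estimate.

### 1.3. Characterization of the solution maps

We first construct problems with prescribed solutions, allowing points where there is no multiplier.

(1.3.1) **Proposition**

Let $\emptyset\ne S'\subset S\subset U$, $z:S\to Z$, $h:S\to\mathbb R$ and $v:S'\to V$. For $u\in S$ and $u'\in S'$, put

$$D(u,u')=h(u)-h(u')-(u-u',v(u')).$$

Assume that:

(a) $D(u,u')\ge\frac12\|z(u)-z(u')\|^2$ for all such $u,u'$;

(b) for each $u\in S\setminus S'$ there are $u_k\in S'$ with $h(u_k)\to h(u)$ and $D(u,u_k)\to0$.

Then:

(i) $z$ and $h$ are the solution map and the value of a quadratic family on $S$, with $X=Z$ and $T$ the identity. This family is inf-stable on $S$ and inf-dif-stable on $S'$.

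(ii) If $z$ and $h$ are bounded, there is $g:S\to\mathbb R$ such that $(z,g)$ is the solution map of a spline family in $Z\times\mathbb R$ with the same two properties. Its value on $S$ is $R+(h-\inf h+1)^2$ for a constant $R$.

*Proof:*

(i) Set

$$\varphi(x,u)=\sup_{u'\in S'}\Big[h(u')+(u-u',v(u'))+\tfrac12\|x-z(u')\|^2\Big].$$

The functional $\varphi-\frac12\|x\|^2$ is a supremum of continuous affine functionals. By (a), $\varphi(z(u),u)\le h(u)$ on $S$.

On all of $U$, the value of the family is at least

$$h_-(u)=\sup_{u'\in S'}\,[h(u')+(u-u',v(u'))].$$

This function is lower semicontinuous, and equals $h$ on $S$ by (a) and (b). Thus, for $u\in S$, the point $z(u)$ is the solution, $h(u)$ is the value, and the value is lower semicontinuous at $u$. Moreover $v(u')$ is a multiplier at $u'\in S'$.

(ii) We may suppose $\inf h=0$, $h\le\beta$ and $\|z\|\le\rho$. Put

$$R=4(\beta+1)^2+\rho^2,\qquad \hat h=R+(h+1)^2,\qquad \hat v=2(h+1)v,$$

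$$g=(2\hat h-\|z\|^2)^{1/2},\qquad \hat z=(z,g).$$

Then $\hat h=\frac12\|\hat z\|^2$ and $g\ge\sqrt R$. Write $\Delta$ for the increment from $u'$ to $u$. By the Cauchy–Schwarz inequality,

$$|\Delta g|\le\frac{2(\beta+1)|\Delta h|+\rho\|\Delta z\|}{\sqrt R}\le\big(|\Delta h|^2+\|\Delta z\|^2\big)^{1/2}.$$

The quantity $\hat D$ associated with $\hat h$ and $\hat v$ therefore satisfies

$$\hat D=|\Delta h|^2+2(h(u')+1)D\ \ge\ |\Delta h|^2+\|\Delta z\|^2\ \ge\ \tfrac12\|\Delta\hat z\|^2 .$$

The first equality shows that (b) also holds for $\hat h$ and $\hat D$. Define a closed convex subset of $(Z\times\mathbb R)\times U$ by

$$C=\big\{(x,u):\ \langle x-\hat z(u')\,|\,\hat z(u')\rangle\ge(u-u',\hat v(u'))\ \text{ for all }u'\in S'\big\}.$$

Since $\langle\Delta\hat z\,|\,\hat z(u')\rangle=\Delta\hat h-\frac12\|\Delta\hat z\|^2$, we have $(\hat z(u),u)\in C$ for $u\in S$. On the other hand, for every $(x,u)\in C$ and $u'\in S'$,

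$$\tfrac12\|x\|^2\ge\hat h(u')+\langle x-\hat z(u')\,|\,\hat z(u')\rangle\ge\hat h(u')+(u-u',\hat v(u')).$$

We conclude as in (i). ∎

We can now give a criterion that involves the map $z$ alone.

(1.3.2) *Definition*

For $\Omega$ convex, $z:\Omega\to Z$ and $u\in\Omega$, put

$$Q_z(u)=\sup\,E\sum_{k<N}\|z(M_{k+1})-z(M_k)\|^2,$$

the supremum being taken over all martingales in $\Omega$ with $M_0=u$.

(1.3.3) **Theorem**

Let $\Omega$ be a non-empty open convex subset of $U$, and $z:\Omega\to Z$. The following three statements are equivalent:

(i) $z$ is the solution map of a quadratic family whose value is bounded on $\Omega$;

(ii) for some $g:\Omega\to\mathbb R$, the map $(z,g)$ is the solution map of a spline family whose value is bounded on $\Omega$;

(iii) $Q_z$ is bounded on $\Omega$.

These families are stable at every point of $\Omega$. In (i), the least possible value of $\sup_\Omega h-\inf_\Omega h$ is $\frac12\sup_\Omega Q_z$.

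*Proof:*

If (i) holds, then (1.2.2) and (1.2.3) give $Q_z\le2(\sup h-\inf h)$. Since $Q_z\le Q_{(z,g)}$, statement (ii) also implies (iii).

Suppose (iii), and let $\bar u=\sum\lambda_iu_i$ with distinct $u_i$. Consider a martingale that moves from $\bar u$ to $u_i$ with probability $\lambda_i$, and then follows a nearly optimal martingale from $u_i$. It shows that

$$Q_z(\bar u)\ge\sum\lambda_i\big(\|z(u_i)-z(\bar u)\|^2+Q_z(u_i)\big).$$

So the pair $(z,h)$ with $h=-\frac12Q_z$ is controlled, and the oscillation of $h$ is at most $\frac12\sup Q_z$. Being convex and bounded, $h$ is continuous and subdifferentiable on $\Omega$.

The map $z$ is bounded too. Indeed, if $\bar u$ is the midpoint of $u$ and $u'$, then

$$\|z(u)-z(\bar u)\|^2+\|z(u')-z(\bar u)\|^2\le2Q_z(\bar u).$$

By (1.2.5), Proposition (1.3.1) applies with $S=S'=\Omega$. It gives (i), (ii) and the last assertion. ∎

A problem that is stable at $0$ has a bounded value near $0$. The theorem therefore describes all germs of solution maps of stable quadratic families.

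### 1.4. One real parameter

Here $U=\mathbb R$. The notions of stability of [11] will correspond to explicit classes of curves. We begin with the necessary conditions.

(1.4.1) **Proposition**

Let $(z,h)$ be controlled on $[0,1]$, with $h$ continuous on $[0,1]$ and $\partial h(1)\ne\emptyset$. Then $z$ is continuous, has finite 2-variation, is locally absolutely continuous on $(0,1]$, and satisfies

$$\int_0^1u\,\|z'(u)\|^2du<\infty .$$

If moreover $\partial h(0)\ne\emptyset$, then $z\in H^1$.

*Proof:*

Choose $v(u)\in\partial h(u)$ for $0<u\le1$. The function $v$ is non-decreasing. Subtracting a linear function from $h$, we may suppose $v(1)=0$, so that $v\le0$.

For $0\le a<b\le1$, (1.2.5) gives

$$\|z(a)-z(b)\|^2\le2\,(h(a)-h(b)).$$

This proves the continuity and the finiteness of the 2-variation.

By (1.2.6) and the Riesz criterion, $z$ is in $H^1$ on $[a,1]$ for $a>0$, with

$$\int_a^1\|z'\|^2\le-v(a).$$

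Integrating in $a$ gives $\int_0^1u\|z'\|^2\le h(0)-h(1)$. If $\partial h(0)\ne\emptyset$, then $v$ is bounded, and $z\in H^1$. ∎

(1.4.2) **Theorem**

For $z:[0,1]\to Z$, the following three statements are equivalent:

(i) $z$ is the solution map of a quadratic family that is inf-dif-stable at $0$ and at $1$;

(ii) $z$ is the solution map of a quadratic family that is stable and dif-stable at every point of $[0,1]$;

(iii) $z\in H^1$.

*Proof:*

Clearly (ii) implies (i). Under (i), the value is continuous on $[0,1]$, so (iii) follows from (1.4.1).

Suppose (iii), and extend $z$ to $\mathbb R$ by constants. Let $m(s)$ be the supremum of the means of $\|z'\|$ over the intervals containing $s$. By the Hardy–Littlewood maximal theorem, $\int m^2\le C\int\|z'\|^2$ with an absolute constant $C$.

Take $h$ of class $C^1$, with $v=h'$ absolutely continuous and $h''=m^2$. For $a<b$, in the notation of (1.3.1),

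$$D(a,b)=\int_a^b(s-a)h''(s)\,ds,\qquad D(b,a)=\int_a^b(b-s)h''(s)\,ds. \tag{1.4.3}$$

On $[a,b]$ we have $m\ge\|z(b)-z(a)\|/(b-a)$. So both integrals are at least $\frac12\|z(b)-z(a)\|^2$. Proposition (1.3.1), with $S=S'=(-1,2)$, gives (ii). ∎

(1.4.4) **Theorem**

For $z:[0,1]\to Z$, the following two statements are equivalent:

(i) $z$ is the solution map of a quadratic family that is inf-stable at $0$ and inf-dif-stable at $1$;

(ii) $z$ is continuous, has finite 2-variation, is locally absolutely continuous on $(0,1]$, and $\int_0^1u\|z'(u)\|^2du<\infty$.

*Proof:*

Under (i), the value is convex on $[0,1]$ and lower semicontinuous at both ends. It is therefore continuous on $[0,1]$, and (1.4.1) gives (ii).

Suppose (ii). We construct $h''$ as a sum of two densities, one for close pairs of points and one for distant pairs.

*Close pairs.* Let $m(s)$ be the supremum of the means of $\|z'\|$ over the intervals $[a,b]\subset(0,1]$ that contain $s$ and satisfy $b\le8a$. If $s\in[2^{-j-1},2^{-j}]$, all these intervals lie in $[2^{-j-4},2^{-j+3}]\cap(0,1]$. Apply the maximal theorem on this last interval, multiply by $2^{-j}$, and sum over $j\ge0$. We obtain

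$$\int_0^1s\,m(s)^2ds\le C\int_0^1s\,\|z'(s)\|^2ds<\infty .$$

*Distant pairs.* Let $\omega(u)$ be the 2-variation of $z$ on $[u,1]$, and put $\omega(u)=0$ for $u\ge1$. This function is bounded and non-increasing, and

$$\|z(a)-z(b)\|^2\le\omega(a)-\omega(b)\qquad(0\le a<b\le1).$$

Put

$$\nu(s)=\frac{\omega(s/4)-\omega(4s)}{s^2\log2}.$$

For small $\varepsilon$, a change of variables gives

$$\int_\varepsilon^1s\,\nu(s)\,ds\le\frac1{\log2}\int_{\varepsilon/4}^{4\varepsilon}\omega(s)\frac{ds}s\le4\,\omega(0).$$

If $0<8a<b\le1$, then

$$\log2\int_{2a}^{b/2}s\,\nu(s)\,ds=\Big(\int_{a/2}^{a}+\int_a^{b/8}-\int_{8a}^{b}-\int_b^{2b}\Big)\,\omega(s)\frac{ds}s .$$

By monotonicity, the second integral is at least the third, the first is at least $\omega(a)\log2$, and the fourth is at most $\omega(b)\log2$. Hence

$$\int_{2a}^{b/2}s\,\nu(s)\,ds\ge\|z(a)-z(b)\|^2. \tag{1.4.5}$$

*The value.* Define

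$$h(u)=\int_u^1(s-u)\big(m(s)^2+\nu(s)\big)\,ds .$$

This function is finite and continuous on $[0,1]$, and of class $C^1$ on $(0,1]$. Take $v=h'$.

For $0<a<b\le1$, both integrals in (1.4.3) are at least $\frac12\|z(a)-z(b)\|^2$. If $b\le8a$, this follows from the term $m^2$, as in the preceding proof. If $b>8a$, it follows from (1.4.5), because $\min(s-a,b-s)\ge s/2$ on $[2a,b/2]$.

By continuity, the bound for $D(a,b)$ extends to $a=0$. Finally, $D(0,b)=\int_0^bs\,h''(s)\,ds$ tends to $0$ with $b$. Proposition (1.3.1) applies with $S=[0,1]$ and $S'=(0,1]$. ∎

(1.4.6) REMARKS

1° In both theorems, (1.3.1)(ii) shows that $z$ is also the first component of the solution map of a spline family with the stated stability.

2° Put $t=1+\log(1/u)$, $z(u)=(\sin t)/t$ and $z(0)=0$. The weighted energy is $\int_1^\infty|dz/dt|^2dt<\infty$. Squared increments are bounded by a constant times the increments of $-1/t$, so the 2-variation is finite. The length is infinite. Thus $z$ is a solution curve, but no quadratic family producing it has a multiplier at $0$ (apply (1.4.1) on $[0,\frac12]$).

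### 1.5. Several parameters

(1.5.1) **Proposition**

Let $U$ be normed, and let $(z,h)$ be controlled on an open convex set $\Omega$ on which $h$ is $L$-Lipschitz. Let $\gamma:[0,\ell]\to\Omega$ be a primitive of a function $\dot\gamma$ of bounded variation. Then $z\circ\gamma\in H^1$, with energy at most

$$L\,\big(2\sup\|\dot\gamma\|+\operatorname{Var}\dot\gamma\big).$$

*Proof:*

Given a partition $(t_i)$, choose $v_i\in\partial h(\gamma(t_i))$, so that $\|v_i\|\le L$. Put

$$q_i=\frac{\gamma(t_{i+1})-\gamma(t_i)}{t_{i+1}-t_i}=\int_0^1\dot\gamma\big(t_i+s(t_{i+1}-t_i)\big)\,ds .$$

Then $\sum\|q_{i+1}-q_i\|\le\operatorname{Var}\dot\gamma$. By (1.2.6), the Riesz sum of $z\circ\gamma$ is at most $\sum(q_i,v_{i+1}-v_i)$. Summation by parts gives the bound. ∎

It follows that jumps of the multipliers are not, by themselves, an obstacle to Lipschitz continuity of the solution.

(1.5.2) **Corollary**

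Let $h$ be a finite convex function on an open convex set $\Omega\subset\mathbb R^d$. Suppose that its pointwise Hessian, which exists almost everywhere by Alexandrov's theorem, satisfies $\nabla^2h\le\kappa I$ almost everywhere. Then every quadratic family on $\Omega$ with value $h$ has a $\sqrt\kappa$-Lipschitz solution map. For $d=1$ the converse holds.

*Proof:*

Fix a unit vector $e$. By (1.5.1), $z$ is absolutely continuous on compact segments parallel to $e$. On almost every such line, (1.2.5) and the second-order expansion of $h$ bound the derivative of $z$ by $\sqrt\kappa$ almost everywhere. Since $z$ is continuous by (1.2.6), the Lipschitz bound extends to all lines.

Now let $d=1$, and suppose that $F=\{h''\ge\kappa'\}$ has positive measure for some $\kappa'>\kappa$. Let $z$ be a primitive of $\sqrt{\kappa'}\,1_F$. For any choice of subgradients, $D(a,b)$ and $D(b,a)$ are at least the integrals in (1.4.3), hence at least $\frac12\kappa'|F\cap[a,b]|^2$. By (1.3.1), $z$ is a solution map with value $h$. It is not $\sqrt\kappa$-Lipschitz. ∎

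In view of (1.4.2), one might expect the conclusion of (1.5.1) to characterize the solution maps. This fails already in the plane. For a curve parametrized by arc length, we call $\operatorname{Var}\dot\gamma$ its *total curvature*.

(1.5.3) **Theorem**

There is a continuous function $z:\mathbb R^2\to\mathbb R$ that has finite energy along every curve of finite length and finite total curvature, parametrized by arc length, but is not the solution map of a quadratic family on any non-empty open set.

*Proof:*

Let $\mathcal G$ be the set of unit-speed curves whose length and total curvature are at most $1$. Every curve in the statement splits into finitely many curves of $\mathcal G$. Let $\mathcal E$ be the Banach space of continuous functions $z$ on $\mathbb R^2$ such that $z\circ\gamma\in H^1$ for all $\gamma\in\mathcal G$ and

$$\|z\|_{\mathcal E}^2=\sup|z|^2+\sup_{\gamma\in\mathcal G}\int|(z\circ\gamma)'|^2<\infty .$$

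Each martingale $M$ defines a continuous seminorm on $\mathcal E$ by

$$|z|_M^2=E\sum_k|z(M_{k+1})-z(M_k)|^2 .$$

We shall prove that, for each open disc $B$, the seminorms given by martingales in $B$ are not uniformly bounded on the unit ball of $\mathcal E$. By the Banach–Steinhaus and Baire theorems, some $z\in\mathcal E$ then satisfies $\sup_M|z|_M=\infty$ in every disc with rational centre and radius. A finite convex function on an open subset of the plane is locally bounded, so Theorem (1.3.3) will finish the proof.

*A network.* Choose $p$ inside the triangle with vertices $0,e_1,e_2$, so that none of $p$, $p-e_1$, $p-e_2$ is parallel to a non-zero integer vector. For each $k\in\mathbb Z^2$, join $k+p$ by segments to $k$, $k+e_1$ and $k+e_2$. Call the union $\mathcal N$.

This is a periodic bipartite graph whose edges meet only at their endpoints. Each vertex is a convex combination of its three neighbours. No two edges lie on one line, so every line meets $\mathcal N$ in a set of length at most $2$. Let $\mathcal N_\eta$ be the closed $\eta$-neighbourhood of $\mathcal N$.

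*Curves spend little time near the network.* Fix $\Lambda>0$. We claim that, for some $\eta>0$, every unit-speed curve of length at most $\Lambda$ and total curvature at most $\eta$ spends time at most $3$ in $\mathcal N_\eta$.

Otherwise, take counterexamples $\gamma_j$ with $\eta_j\to0$, and prolong them by straight pieces to length $\Lambda$. After integer translations, a subsequence converges uniformly to a unit-speed segment $\gamma$. Since

$$\limsup_j 1_{\mathcal N_{\eta_j}}(\gamma_j(t))\le1_{\mathcal N}(\gamma(t)),$$

Fatou's lemma shows that $\gamma$ spends time at least $3$ in $\mathcal N$. This is impossible.

Now scale the network by $\delta>0$. Cut $\gamma\in\mathcal G$ into at most $1+1/(\Lambda\delta)$ arcs of length at most $\Lambda\delta$. At most $1/\eta$ of these arcs have total curvature greater than $\eta$. So the time spent by $\gamma$ in $\delta\mathcal N_\eta$ is at most

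$$\frac3\Lambda+3\delta+\frac{\Lambda\delta}\eta .$$

Given $\varepsilon>0$, we make this less than $\varepsilon$ by choosing first $\Lambda$ large and then $\delta$ small.

*A function of small norm.* Divide each edge of $\delta\mathcal N$ into $q$ equal parts. The new graph is still bipartite, and each vertex is still a convex combination of its neighbours. Its edges have length at most $2\delta/q$. Its distinct vertices are at distance at least $\lambda=c_0\delta/q$, where $c_0>0$ depends only on $p$. Indeed, adjacent edges of $\mathcal N$ meet at fixed non-zero angles, and disjoint edges are uniformly separated.

Let $P$ be one of the two colour classes, and put

$$z(u)=\max\big(0,\lambda-\operatorname{dist}(u,P)\big).$$

This function is 1-Lipschitz. It equals $\lambda$ on $P$ and $0$ on the other class. For $q$ large it vanishes outside $\delta\mathcal N_\eta$, and $\|z\|_{\mathcal E}^2\le\lambda^2+\varepsilon\le2\varepsilon$.

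*A martingale.* Let $B$ have radius $4r$, and take $\delta$ small. Start at a vertex within distance $r$ of the centre. At each step move to a neighbour, with probabilities that make the walk a martingale. Stop when the distance from the starting point reaches $r$.

The walk stays in $B$. Its increments are orthogonal in $L^2$, and have length at least $\lambda$ until it stops. So it stops almost surely. For $N$ large,

$$|z|_M^2\ge\frac{c_0^2}4\,E\sum_{k<N}|M_{k+1}-M_k|^2=\frac{c_0^2}4\,E|M_N-M_0|^2\ge\frac{c_0^2r^2}8 .$$

This bound does not depend on $\varepsilon$, which proves the assertion. ∎

### 1.6. Arbitrary convex problems with a Gaussian cost

We now take any $\varphi\in\Gamma_0(X\times U)$, with no quadratic term. Let $S\subset U$ be a convex set on which $h$ is finite. Fix $y_1,\dots,y_n\in Y$, and put $\pi(x)=(\langle x,y_j\rangle)_{j\le n}$. We assume:

(1.6.1) There is a compact convex set $A\subset\mathbb R^n$ such that $\pi(x)\in A$ whenever $u\in S$ and $\varphi(x,u)<\infty$.

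For $g\in\mathbb R^n$, add to the objective the linear cost $-g\cdot\pi(x)$. In the scheme of [11], this is a perturbation of the dual problem. The value becomes

$$K(u,g)=\inf_x\,[\varphi(x,u)-g\cdot\pi(x)].$$

The function $f_u=-K(u,\cdot)$ is finite and convex, has its subgradients in $A$, and depends concavely on $u$. If $x$ solves the problem with data $(u,g)$, then $\pi(x)\in\partial f_u(g)$. So $\pi(x)=\nabla f_u(g)$ for almost every $g$ at which a solution exists.

Let $G$ be a standard Gaussian vector in $\mathbb R^n$, and write $E_G$ for the expectation in $G$. Let $Z$ be the Hilbert space of square integrable $\mathbb R^n$-valued functions of $G$. Put

$$\sigma(g)=\max_{a\in A}g\cdot a,\qquad w(A)=E_G\,\sigma(G),$$

$$\xi(u)=\nabla f_u(G)\in Z,\qquad H(u)=E_G\Big[\tfrac12|\nabla f_u(G)|^2+\sigma(G)K(u,G)\Big].$$

The number $w(A)$ is the Gaussian width of $A$.

(1.6.2) **Theorem**

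Assume (1.6.1). Then:

(i) the pair $(\xi,H)$ is controlled on $S$;

(ii) $|H(u)-H(u')|\le w(A)\,\sup_g|K(u,g)-K(u',g)|$;

(iii) if $S$ is open and $h$ is bounded on $S$, then $\xi$ is the solution map of a stable quadratic family with value $H$, and the first component of the solution map of a stable spline family.

*Proof:*

To prove (i) and (ii), we may replace all the $f_u$ by their convolutions with one smooth, compactly supported probability density. This preserves convexity in $g$, concavity in $u$, and the inclusion of the gradients in $A$. It does not increase $\sup|f_u-f_{u'}|$. As the support shrinks to $0$, the functions converge uniformly, and their gradients converge boundedly almost everywhere. Both statements therefore pass to the limit.

So we suppose that each $f_u$ is smooth, with bounded first and second derivatives. Put

$$\mu_u(g)=\Delta f_u(g)+\sigma(g)-g\cdot\nabla f_u(g),$$

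where $\Delta$ is now the Laplacian. We have $\mu_u\ge0$, because $f_u$ is convex and $\nabla f_u\in A$. For Lipschitz $\theta$, Gaussian integration by parts gives

$$E_G[\sigma\theta-\nabla f_u\cdot\nabla\theta]=E_G[\mu_u\theta]. \tag{1.6.3}$$

Taking $\theta=1$, we see that $E_G\,\mu_u=w(A)$.

(i) Let $\bar u=\sum\lambda_iu_i$ and $\theta=f_{\bar u}-\sum\lambda_if_{u_i}$. By concavity in $u$, $\theta\ge0$. Since $H(u)=E_G[\frac12|\nabla f_u|^2-\sigma f_u]$, expanding the squares gives

$$\sum\lambda_iH(u_i)-H(\bar u)=\tfrac12\sum\lambda_i\|\xi(u_i)-\xi(\bar u)\|^2+E_G[\sigma\theta-\nabla f_{\bar u}\cdot\nabla\theta].$$

The last term is non-negative by (1.6.3).

(ii) Let $\theta=f_u-f_{u'}$. Then

$$H(u)-H(u')=E_G\Big[\frac{\nabla f_u+\nabla f_{u'}}2\cdot\nabla\theta-\sigma\theta\Big]=-E_G\Big[\frac{\mu_u+\mu_{u'}}2\,\theta\Big].$$

Its absolute value is at most $w(A)\sup|\theta|$.

(iii) We return to the original functions. We have $|K(u,g)-h(u)|\le|g|\max_{a\in A}|a|$. So $H$ is bounded on $S$, as is $\xi$. By (i), $H$ is convex, hence continuous and subdifferentiable. It remains to apply (1.2.4) and (1.3.1). ∎

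Formula (1.6.3) explains the result. It shows that $f_u$ minimizes $E_G[\frac12|\nabla f|^2-\sigma f]$ among Lipschitz functions $f\le f_u$. This is an obstacle problem with a quadratic objective, in which $u$ moves the obstacle concavely.

(1.6.4) **Corollary**

Assume (1.6.1), and suppose that $|K(u,g)-K(u',g)|\le p(u-u')$ for all $u,u'\in S$ and all $g$, where $p$ is a seminorm. Then every martingale in $S$, independent of $G$, satisfies

$$E\sum_{k<N}\|\xi(M_{k+1})-\xi(M_k)\|^2\le2\,w(A)\,E\,p(M_N-M_0).$$

The constant $2$ cannot be lowered.

*Proof:*

The inequality follows from (1.2.2) and (1.6.2).

For the constant, take $X=U=\mathbb R$, $\pi(x)=x$ and $A=[-1,1]$. Let $\varphi(x,u)=|u-\varepsilon x|$ for $x\in A$, and $+\infty$ otherwise. We may take $p(u)=|u|$. When $|g|<\varepsilon$ and $|u|\le\varepsilon$, the solution is $u/\varepsilon$.

Let $M$ be the symmetric random walk from $0$ with steps $\pm\varepsilon$. Let $n_0$ be the expected number of $k<N$ with $M_k=0$. Then $E|M_N|=\varepsilon n_0$. The expected number of steps between $0$ and $\pm\varepsilon$, in either direction, is at least $2n_0-1$.

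So the left-hand side is at least $(2n_0-1)\,P(|G|<\varepsilon)$, and the right-hand side is $2w(A)\varepsilon n_0$. We have $P(|G|<\varepsilon)/\varepsilon\to w(A)$ as $\varepsilon\to0$, and $n_0\to\infty$ with $N$. The ratio of these two quantities therefore tends to $1$. ∎

We do not claim a converse to (1.6.2): the maps $\xi$ belong to the class described in (1.3.3), but need not exhaust it.

## APPLICATIONS

We now apply the theory to the three kinds of perturbations of [11].

### 2.1. Horizontal perturbations

Let $C_1,C_2$ be closed convex subsets of a Hilbert space, and let $e$ be a vector. Suppose that $C_1\cap(C_2+ue)$ is non-empty for all $u$ in an open interval containing $[0,1]$. Denote by $x(u)$ its point of least norm.

(2.1.1) **Proposition**

The curve $x$ belongs to $H^1$ on $[0,1]$. Conversely, every real function in $H^1$ is the first coordinate of such a curve in $\mathbb R^3$, with $C_2$ a plane.

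*Proof:*

This is a spline family, and its value is finite on an open interval containing $[0,1]$. So (1.4.2) applies.

Conversely, let $z\in H^1$ be real. The proof of (1.4.2), together with (1.3.1)(ii), gives a closed convex set $C_1\subset\mathbb R^2\times\mathbb R$ whose section at height $u\in(-1,2)$ has $(z(u),g(u))$ as its point of least norm. Take $C_2=\mathbb R^2\times\{0\}$ and $e=(0,0,1)$. ∎

### 2.2. Vertical perturbations

**Spline functions.** Let $X$ be a Hilbert space, and let $T$ map $X$ onto $Z$ with finite-dimensional kernel. We minimize $\frac12\|Tx\|^2$ under the constraints

$$\alpha_i+u_i\le\langle k_i|x\rangle\le\beta_i+u_i,\qquad i=1,\dots,d.$$

By [11, Proposition (2.1.9)], a solution exists whenever the constraints are consistent, since the recession cone of the constraint set is a subspace. Suppose that some $x_0$ satisfies the constraints for every $u$ in the cube $S=[-2\delta,2\delta]^d$, where $\delta>0$.

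(2.2.1) **Proposition**

(i) Every martingale in $S$ satisfies

$$E\sum_k\|z(M_{k+1})-z(M_k)\|^2\le\|Tx_0\|^2 .$$

(ii) Let $u_1,\dots,u_d$ be independent random variables, each with finitely many values in $[-\delta,\delta]$. Let $u^i$ be obtained from $u$ by replacing $u_i$ with an independent copy $u_i'$. Then

$$\sum_{i=1}^dE\|z(u)-z(u^i)\|^2\le2\|Tx_0\|^2 .$$

*Proof:*

On $S$ we have $0\le h\le b$, where $b=\frac12\|Tx_0\|^2$. So (i) follows from (1.2.2).

For $\|u\|_\infty\le\delta$, choose a multiplier $v(u)$. The subgradient inequality gives $\delta\sum_i|v_i(u)|\le b$. By (1.2.6) and the symmetry between $u_i$ and $u_i'$,

$$E\|z(u)-z(u^i)\|^2\le2E[(u_i-u_i')v_i(u)]\le4\delta\,E|v_i(u)|.$$

Summing over $i$ gives (ii). ∎

Used term by term, the Hölder estimate would give bounds growing with the number of steps in (i), and with the number of constraints in (ii).

**A constraint without a Slater point.** Let $a,q\in\Gamma_0(\mathbb R^n)$. Suppose that $\operatorname{dom}a$ is bounded and meets $\{q\le0\}$. For $u\ge0$, let $\xi(u)$ be the almost surely unique solution of

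$$\min\{a(x)-G\cdot x:\ q(x)\le u\}.$$

(2.2.2) **Proposition**

As a curve of square integrable random vectors, $\xi$ has on $[0,1]$ all the properties listed in (1.4.4)(ii).

*Proof:*

By (1.6.2), the pair $(\xi,H)$ is controlled on $[0,\infty)$. In particular, $H$ is continuous and subdifferentiable on $(0,\infty)$.

Compactness and lower semicontinuity give $K(u,g)\to K(0,g)$ as $u\downarrow0$. Pointwise convergence of the convex functions $f_u$ implies convergence of their subgradients wherever $f_0$ is differentiable. By dominated convergence, $H$ is continuous at $0$. Now apply (1.4.1). ∎

### 2.3. Mixed perturbations

Consider best approximation with a constraint. Let $X$ be a normed space, $p$ a continuous seminorm and $q$ a continuous convex function. Let $W\subset X$ be a subspace of finite dimension $n$, with Euclidean coordinates, and let $A\subset W$ be compact and convex.

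We perturb both the element $u_0\in X$ to be approximated and the level $u_1\in\mathbb R$ of the constraint. For $\tau>0$, let $x(u,G)$ be the almost surely unique solution of

$$\min\{p(x-u_0)-\tau\,G\cdot x:\ x\in A,\ q(x)\le u_1\}.$$

(2.3.1) **Proposition**

Let $\Omega$ be a non-empty bounded open convex subset of $\{(u_0,u_1):u_1>\min_Aq\}$. Then $u\mapsto x(u,G)$, as a map into square integrable random vectors, satisfies the three equivalent conditions of Theorem (1.3.3) on $\Omega$.

If $u_1\ge\min_Aq$ is fixed and $u_0$ follows a martingale $M$ independent of $G$, then

$$E\sum_{k<N}\big|x(M_{k+1},u_1,G)-x(M_k,u_1,G)\big|^2\le\frac{2\,w(A)}\tau\;E\,p(M_N-M_0),$$

where the expectation on the left is over both $M$ and $G$.

*Proof:*

Take for $y_1,\dots,y_n$ continuous extensions of the coordinates of $W$, multiplied by $\tau$. Then (1.6.1) holds with $\tau A$, and $\xi(u)=\tau x(u,G)$. The value $h$ is bounded on $\Omega$, so (1.6.2)(iii) applies. Condition (1.3.3)(iii) is unaffected by the factor $\tau$.

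For fixed $u_1$, the hypothesis of (1.6.4) holds with the seminorm $p$. Since $w(\tau A)=\tau w(A)$, the inequality follows. ∎

No Haar condition, strict convexity or smoothness of $p$ is needed.
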